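# A symmetry formula for the spectral fractional Laplacian of higher order, and applications to the structurally damped plate equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=-\Delta$ with Dirichlet conditions on a bounded domain $\Omega\subset\mathbb R^N$, and let $\tilde A^\alpha$ be the extension of $A^\alpha$ to functions that need not vanish on the boundary. Avdonin and Edward proved the symmetry formula $\int w\,\tilde A^\alpha u=\int u\,A^\alpha w$ on $C^2$ domains for $\alpha<1/2$, with $u$ regular and $w$ in the domain of a suitable power of $A$. We prove it on the same domains for all $\alpha\in(0,2)$, $\alpha\neq1$. For $\alpha>1$ the left side is a Hadamard finite part, and we compute its only divergent term. On smooth domains with $N\ge2$ we settle all orders: the finite part formula holds if and only if $\alpha$ is neither an integer nor one of $5/2,7/2,\dots$. At $\alpha=5/2$ we find an explicit boundary term given by the curvature. As applications, the equation
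$$u_{tt}+\Delta^2u+\rho\tilde A^\alpha u_t=0$$
is well posed with $L^2$ boundary data for $\alpha\in(0,2)\setminus\{1\}$. On smooth domains with $N\geq 2$, and for $\alpha\in(1/2,3/2)\setminus\{1\}$, it is null controllable by Dirichlet and moment controls acting together on any non-empty open part of the boundary.

*Key words:* spectral fractional Laplacian, finite part, structural damping, boundary control.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded domain whose boundary $\Gamma$ is at least $C^2$. We write $\eta$ for the outward unit normal, $\delta(x)$ for the distance to $\Gamma$, and $\Omega_\epsilon=\{x\in\Omega:\delta(x)>\epsilon\}$. Fix $T>0$ and a non-empty, relatively open set $\Gamma_1\subset\Gamma$, and put $\Sigma_1=\Gamma_1\times(0,T)$.

Let $A$ be $-\Delta$ on $H^2(\Omega)\cap H^1_0(\Omega)$, with eigenvalues $\omega_1\le\omega_2\le\dots$ and orthonormal eigenfunctions $\varphi_n$. For real $p$, the space $X^p$ consists of the series $\sum u_n\varphi_n$ with $\sum\omega_n^p|u_n|^2<\infty$, and $X^\infty=\bigcap_pX^p$.

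Our motivation is the plate system
$$
\begin{aligned}
&u_{tt}+\Delta^2u+\rho\tilde A^\alpha u_t=0&&\text{on }\Omega\times(0,T),\\
&u=f,\quad \Delta u=g&&\text{on }\Gamma\times(0,T),\\
&u(\cdot,0)=u^0,\quad u_t(\cdot,0)=u^1,
\end{aligned}\tag{1.1}
$$
where $\rho>0$ and the controls $f,g$ vanish outside $\Sigma_1$. The damping is called structural when $0<\alpha<2$.

If $f\ne0$, then $A^\alpha$ must be extended to functions with non-zero boundary values. For $0<\alpha<1$ this is done in [E], [AE] by the formula of Song and Vondraček [SV]:
$$\tilde A^\alpha u(x)=PV\int_\Omega(u(x)-u(y))J(x,y)\,dy+\kappa(x)u(x).\tag{1.2}$$
Here, with $p$ the Dirichlet heat kernel,
$$J(x,y)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty \frac{p(t,x,y)}{t^{1+\alpha}}dt,\qquad \kappa(x)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\Big(1-\int_\Omega p(t,x,y)dy\Big)\frac{dt}{t^{1+\alpha}}.$$
For higher orders we put $\tilde A^1u=-\Delta u$ and $\tilde A^{\alpha+1}u=-\Delta\tilde A^\alpha u$, as distributions in $\Omega$. This choice is canonical. By Lemma 1 below, $\tilde A^\alpha$ is for every $\alpha>0$ the only operator that agrees with $A^\alpha$ on $C_0^\infty(\Omega)$ and is continuous from the $L^2$ norm to distributions.

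Avdonin and Edward [AE, Theorem 1] proved the following for $\alpha<1/2$, $u\in H^{3+N/2}(\Omega)$ and $w\in X^{3+N/2}$. The function $\tilde A^\alpha u$ is integrable, the map $u\mapsto\delta^{2\alpha+\tilde\epsilon}\tilde A^\alpha u$ is continuous into $C(\overline\Omega)$ for each $\tilde\epsilon>0$, and
$$\int_\Omega w\,\tilde A^\alpha u\,dx=\int_\Omega u\,A^\alpha w\,dx.\tag{1.3}$$
In [AE2, Remark 2] they leave open how to define a solution of (1.1) when $f\ne0$ and $1<\alpha<2$, even on an interval. Our first theorem extends (1.3) to the whole range of structural damping.

**Theorem 1.** *Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded $C^2$ domain. Let $\alpha>0$, $k=\lceil\alpha\rceil$ and $u\in C^{2k}(\overline\Omega)$.*

*i) The map $u\mapsto\delta^{2\alpha}\tilde A^\alpha u$ is continuous from $C^{2k}(\overline\Omega)$ to $C(\overline\Omega)$, and*
$$\delta^{2\alpha}\tilde A^\alpha u=\tfrac2\pi\Gamma(2\alpha)\sin(\pi\alpha)\,u\quad\text{on }\Gamma.$$

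*ii) If $\alpha<1/2$, then $\tilde A^\alpha u\in L^1(\Omega)$. If $\alpha\ge1/2$ is not an integer and $u|_\Gamma\not\equiv0$, then $\tilde A^\alpha u\notin L^1(\Omega)$.*

*iii) Suppose $\alpha<2$ and $w\in X^{3+N/2}\cap X^{2\alpha}$. As $\epsilon\to0$,*
$$\int_{\Omega_\epsilon}w\,\tilde A^\alpha u\,dx=\int_\Omega u\,A^\alpha w\,dx+b_\alpha\,\epsilon^{2-2\alpha}\int_\Gamma u\,\partial_\eta w\,d\sigma+o(1),\tag{1.4}$$
*where $b_\alpha=\dfrac{\Gamma(2\alpha)\sin\pi\alpha}{\pi(1-\alpha)}$ for $\alpha\neq1$, and $b_1=1$. For $\alpha<1$, (1.3) holds with absolutely convergent integrals.*

The condition $w\in X^{2\alpha}$ is redundant if $N\ge2$ or $\alpha\le7/4$. Since $H^{3+N/2}(\Omega)\subset C^2(\overline\Omega)$, Theorem 1 contains [AE, Theorem 1] and removes the loss $\tilde\epsilon$.

The boundary term in (1.4) tends to zero for $\alpha<1$, and it is Green's term for $\alpha=1$. For $1<\alpha<2$ it is a negative power of $\epsilon$, so (1.3) holds as a finite part, with no boundary term.

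On smooth domains we can decide the question for every order. A *defining function* is a function $r\in C(\overline\Omega)$, positive in $\Omega$ and smooth near $\Gamma$, with $r=0$ and $\nabla r\ne0$ on $\Gamma$. An example is $\delta$. Let $S=\nabla_\Gamma\eta$ be the shape operator of $\Gamma$ and $H=\operatorname{tr}S$. Put
$$\mathcal Lf=-2\operatorname{div}_\Gamma(S\nabla_\Gamma f)+\big(\tfrac12H\operatorname{tr}S^2-\operatorname{tr}S^3-\tfrac12\Delta_\Gamma H\big)f,$$
$$\mathcal E=\{1,2,3,\dots\}\cup\{\tfrac52,\tfrac72,\tfrac92,\dots\}.$$

**Theorem 2.** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded $C^\infty$ domain with defining function $r$. Let $\alpha>0$, $u\in C^\infty(\overline\Omega)$ and $w\in X^\infty$. There are numbers $a_n$, and a finite part $F^\alpha_r(u,w)$, such that*
$$\int_{\{r>\epsilon\}}w\,\tilde A^\alpha u\,dx=\sum_{2\le n<2\alpha}a_n\epsilon^{n-2\alpha}+F_r^\alpha(u,w)+o(1).\tag{1.5}$$

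*A) If $\alpha\notin\mathcal E$, then $F_\delta^\alpha(u,w)=\int_\Omega uA^\alpha w\,dx$. If also $\alpha\ne3/2$, the same holds for every $r$.*

*B) For $\alpha=5/2$,*
$$F_\delta^{5/2}(u,w)=\int_\Omega u\,A^{5/2}w\,dx-\frac4{3\pi}\int_\Gamma\mathcal L(u|_\Gamma)\,\partial_\eta w\,d\sigma.$$

*C) If $\alpha\in\mathcal E$, then for every $r$ there are such $u,w$ with $F_r^\alpha(u,w)\ne\int_\Omega uA^\alpha w\,dx$.*

Theorem 1 leads to a definition of weak solutions of (1.1) for all $\alpha\in(0,2)\setminus\{1\}$, given in Section 2.4. This answers the question in [AE2].

**Corollary 1.** *Let $\Omega$ be a bounded $C^2$ domain, $\alpha\in(0,2)\setminus\{1\}$, $\rho>0$ and $f,g\in L^2(\Sigma_1)$. Assume $p<\alpha-3/2$, or else $f=0$ and $p<\alpha+1/2$. For $(u^0,u^1)\in X^p\times X^{p-2}$, the system (1.1) has a unique weak solution, and $u\in C([0,T];X^p)\cap C^1([0,T];X^{p-2})$.*

For $\alpha>1/2$ one may take $p=-1$, respectively $p=1$. These are the spaces used in [AE].

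**Theorem 3.** *Let $\Omega\subset\mathbb R^N$, $N\geq2$, be a bounded $C^\infty$ domain, and let $\Gamma_1\subset\Gamma$ be non-empty and open. Let $T>0$, $\rho>0$ and $\alpha\in(1/2,3/2)\setminus\{1\}$.*

*A) For each $(u^0,u^1)\in X^{-1}\times X^{-3}$ there are $f,g\in L^2(\Sigma_1)$ for which the solution of (1.1) satisfies $u(\cdot,T)=u_t(\cdot,T)=0$, and*
$$\|f\|_{L^2(\Sigma_1)}+\|g\|_{L^2(\Sigma_1)}\le C\big(\|u^0\|_{X^{-1}}+\|u^1\|_{X^{-3}}\big).$$

*B) If $\alpha<1$ and $\rho<2\omega_1^{1-\alpha}$, this can be achieved with $g=0$, and it can also be achieved with $f=0$.*

*The constant $C$ depends on $\Omega,\Gamma_1,T,\rho,\alpha$.*

The lower bound on $\alpha$ cannot be relaxed for general domains; see the remark at the end of Section 3. We do not estimate the dependence of $C$ on $T$.

After a review of related work, Section 2.1 isolates the singular part of $\tilde A^\alpha u$. Theorems 1 and 2 are proved in Sections 2.2 and 2.3, and Corollary 1 in Section 2.4. Section 3 contains the proof of Theorem 3. Two computations are placed in the appendix.

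### 1.1 Literature review

Formula (1.3) was proved for rectangles and $\alpha<1$ by Edward [E]. A Neumann version on an interval, again for $\alpha<1$, is in [AE2]. For $\alpha<1$ and $C^{1,1}$ domains, Abatangelo and Dupaigne [AD, Lemma 4] integrate by parts against test functions in $A^{-\alpha}C_0^\infty(\Omega)$, and their boundary term vanishes for bounded $u$. They also use the distributional description in Lemma 1. Thus the case $\alpha<1$ of Theorem 1 iii) is close to known results, and our main contribution concerns $\alpha>1$.

A different extension is studied in [APR]. For $\alpha<1$ it is the last term of (2.4) below. The domains of the powers $A^\alpha$ are discussed by Grubb [Gr]. We do not know of an earlier appearance of (1.4) for $\alpha>1$, of the set $\mathcal E$, or of the boundary term in Theorem 2 B).

Several of our tools are classical. The boundary layer expansion in Section 2.3 follows Vishik and Lyusternik [VL]. Integrals regularized by removing a collar occur in heat content asymptotics [BGS]. The dependence of such a finite part on the defining function is familiar from renormalized volumes [G].

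The boundary controllability results of [AE] concern rectangles ($\alpha<1$), the disk ($\alpha<1/2$) and product domains ($\alpha=1$). We do not use them, nor [AE, Proposition 3], which as stated fails for a non-zero function vanishing on the smaller rectangle. Miller [M] treats interior control from an arbitrary open set, and control from a whole face of a product for $\alpha=1$. Our proof of Theorem 3 uses the interpolation inequality of Lebeau and Robbiano [LR], together with their idea of balancing its cost against dissipation. Low frequencies are added by the averaging device of Haraux [H].

## 2. Symmetry formula and well-posedness

### 2.1 The singular part of $\tilde A^\alpha u$

In Section 2 functions are real, and $(\cdot,\cdot)$ is the product of $L^2(\Omega)$. We write $P=-\Delta$ acting on distributions, $R_\mu=(\mu^2+A)^{-1}$, and $\gamma_\alpha=\frac2\pi\sin\pi\alpha$. Balakrishnan's formula reads
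$$A^{\beta-1}=\gamma_\beta\int_0^\infty\mu^{2\beta-1}R_\mu\,d\mu,\qquad0<\beta<1.\tag{2.1}$$

**Lemma 1.** *Let $u\in C^2(\overline\Omega)$ and $\alpha>0$. Then $\langle\tilde A^\alpha u,\phi\rangle=(u,A^\alpha\phi)$ for all $\phi\in C_0^\infty(\Omega)$. For $\alpha<1$, the function (1.2) is continuous in $\Omega$.*

The proof is in the appendix.

Choose $s_0>0$ so that $x=y-s\eta(y)$, with $y\in\Gamma$ and $0\le s\le2s_0$, gives coordinates near $\Gamma$ in which $\delta=s$ is a $C^2$ function of $x$ [GT, Section 14.6]. Then
$$dx=j\,ds\,d\sigma(y),\qquad j=\det(I-sS).$$
Let $d\in C^2(\overline\Omega)$ be a smooth non-decreasing function of $\delta$, equal to $\delta$ for $\delta\le s_0$, constant for $\delta\ge3s_0/2$, and with $|\nabla d|\le1$.

For $u\in C^2(\overline\Omega)$ and $\mu\ge0$, put
$$K_\mu u=u-R_\mu(\mu^2u+Pu).$$
This function solves $(\mu^2+P)K_\mu u=0$ and equals $u$ on $\Gamma$. Hence $|K_\mu u|\le\|u\|_\infty$. By [GT, Theorem 9.15], $R_\mu$ maps $L^\infty$ into $W^{2,q}(\Omega)$ for all $q<\infty$, so $K_\mu u\in C^1(\overline\Omega)\cap H^2(\Omega)$.

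For $z\in X^2$ let
$$\ell(z)=(u,Az)-(Pu,z)=-\int_\Gamma u\,\partial_\eta z\,d\sigma.$$
The definition of $K_\mu$ gives
$$(K_\mu u,z)=\ell(R_\mu z),\qquad z\in L^2(\Omega).\tag{2.2}$$

**Lemma 2.** *There is $\mu_0\ge1$ such that the following hold.*

*a) If $\mu\ge\mu_0$ and $|h|\le e^{-\mu d/2}$, then $|R_\mu h|\le2\mu^{-2}e^{-\mu d/2}$.*

*b) If $\mu\ge\mu_0$, then $|K_\mu u-e^{-\mu d}u|\le C\|u\|_{C^2}\,\mu^{-1}e^{-\mu d/2}$.*

*c) If $w\in X^{3+N/2}$ and $0<\theta<1$, then $w\in C^{1,\theta}(\overline\Omega)$, $|w|\le C\delta$ and $|Aw|\le C\delta^\theta$.*

*Proof.* For large $\mu$ we have $(\mu^2+P)e^{-\mu d/2}\ge\frac12\mu^2e^{-\mu d/2}$. The maximum principle gives a).

Next, $K_\mu u-e^{-\mu d}u=-R_\mu E$, where
$$E=(\mu^2+P)(e^{-\mu d}u)=e^{-\mu d}\big[\mu^2(1-|\nabla d|^2)u+\mu(u\Delta d+2\nabla d\cdot\nabla u)+Pu\big].$$
The first term in brackets vanishes unless $d\ge s_0$. So $|E|\le C\|u\|_{C^2}\,\mu e^{-\mu d/2}$, and b) follows from a).

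With $u=1$, the bound on $E$ shows that $(\mu^2+P)(1-e^{-\mu d})\ge\mu^2/2$ for large $\mu$. For these $\mu$, then, $R_\mu1\le2\mu^{-2}(1-e^{-\mu d})$. Also $R_\mu1\le R_01\le C\delta$ for all $\mu$. Thus
$$0\le R_\mu1\le C\min(1,\mu^{-2},\delta/\mu),\qquad\mu>0.\tag{2.3}$$
The bound $\|e^{-tA}\|_{L^2\to L^\infty}\le Ct^{-N/4}e^{-\omega_1t/2}$ gives $X^p\subset L^\infty$ for $p>N/2$. So $h=A^{1+\theta/2}w$ is bounded. By (2.1) and (2.3),
$$|Aw|=|A^{-\theta/2}h|\le C\int_0^\infty\mu^{1-\theta}\min(\mu^{-2},\delta/\mu)\,d\mu\le C\delta^\theta.$$
Finally, $w=R_0Aw$ lies in every $W^{2,q}(\Omega)$, $q<\infty$, and vanishes on $\Gamma$. This gives the rest of c). $\Box$

By b), the integral
$$B_\alpha u=\gamma_\alpha\int_0^\infty\mu^{2\alpha-1}K_\mu u\,d\mu$$
defines a continuous function in $\Omega$ for every $\alpha>0$.

**Lemma 3.** *If $k=\lceil\alpha\rceil$ and $u\in C^{2k}(\overline\Omega)$, then*
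$$\tilde A^\alpha u=\sum_{i=0}^{k-1}B_{\alpha-i}P^iu+A^{\alpha-k}P^ku.\tag{2.4}$$
*The last term lies in $C(\overline\Omega)$, with norm at most $C\|u\|_{C^{2k}}$.*

*Proof.* For integer $\alpha$ the sum vanishes and the claim is the definition. For other $\alpha$ we show that
$$(B_\alpha u,\phi)=(u,A^\alpha\phi)-(Pu,A^{\alpha-1}\phi),\qquad u\in C^2(\overline\Omega),\ \phi\in C_0^\infty(\Omega).$$
For $\alpha<1$ this follows from (2.1) and (2.2). Replacing $\phi$ by $P\phi$ passes from $\alpha$ to $\alpha+1$, because $PK_\mu u=-\mu^2K_\mu u$ and $\gamma_{\alpha+1}=-\gamma_\alpha$.

Now apply the identity to the pairs $(\alpha-i,P^iu)$ and add. The sum telescopes, and Lemma 1 gives (2.4). The last assertion follows from (2.1) and (2.3). $\Box$

### 2.2 Proof of Theorem 1

Let $a=\min(\alpha,1)$. By Lemma 2 b), for $\delta\le s_0$,
$$\big|B_\alpha u-\gamma_\alpha\Gamma(2\alpha)\delta^{-2\alpha}u\big|\le C\|u\|_{C^2}\Big(1+\int_1^\infty\mu^{2\alpha-1-a}e^{-\mu\delta/2}d\mu\Big)\le C\|u\|_{C^2}\,\delta^{a-2\alpha}.$$
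For $\delta\ge s_0$ we have $|B_\alpha u|\le C\|u\|_{C^2}$. Applying these bounds to each term of the sum in (2.4) proves i). Part ii) follows from i).

For part iii) we study
$$G(\mu,\epsilon)=\int_{\Omega_\epsilon}w\,K_\mu u\,dx.$$
The next proposition turns an expansion of $G$ for large $\mu$ into a symmetry formula.

**Proposition 1.** *Let $\alpha>0$ be a non-integer, $u\in C^2(\overline\Omega)$ and $w\in X^{2\alpha}$. Suppose there are polynomials $q_n$ and a number $L>2\alpha$ such that*
$$\mathcal R(\mu,\epsilon):=G(\mu,\epsilon)-\sum_{2\le n\le2\alpha}\mu^{-n}q_n(\mu\epsilon)e^{-\mu\epsilon}=O(\mu^{-L})\tag{2.5}$$
*uniformly for $\mu\ge\mu_0$ and $0\le\epsilon\le s_0$. Then $q_n(0)=0$ for odd $n$, and*
$$\int_{\Omega_\epsilon}wB_\alpha u\,dx=(u,A^\alpha w)-(Pu,A^{\alpha-1}w)+I_\epsilon(\alpha,u)+o(1),$$
*where*
$$I_\epsilon(\alpha,u)=\gamma_\alpha\sum_{2\le n\le2\alpha}\epsilon^{n-2\alpha}\int_0^\infty t^{2\alpha-1-n}q_n(t)e^{-t}dt.$$

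*Proof.* Write $\alpha=m+\beta$ with $m$ an integer and $0<\beta<1$. By (2.2),
$$G(\mu,0)=\sum_{i=1}^m(-1)^{i-1}\mu^{-2i}\ell(A^{i-1}w)+(-1)^m\mu^{-2m}\ell(R_\mu A^mw).$$
The spectral theorem gives $\|AR_\mu A^mw\|=\|A^{1-\beta}R_\mu A^\alpha w\|=o(\mu^{-2\beta})$. So the last term is $o(\mu^{-2\alpha})$. Comparison with (2.5) at $\epsilon=0$ shows that $q_n(0)=0$ for odd $n$, and that
$$\mathcal R(\mu,0)=(-1)^m\mu^{-2m}\ell(R_\mu A^mw).$$

If the index $n=2\alpha$ occurs, it is odd, so $q_n(t)=O(t)$ near $0$. Hence the integrals in $I_\epsilon$ converge. For the same reason, $\mu^{2\alpha-1}\mathcal R(\mu,\epsilon)$ has an integrable majorant on $(0,\mu_0)$ that does not depend on $\epsilon$. On $(\mu_0,\infty)$ such a majorant is given by (2.5). By Fubini's theorem and dominated convergence,
$$\int_{\Omega_\epsilon}wB_\alpha u\,dx-I_\epsilon(\alpha,u)=\gamma_\alpha\int_0^\infty\mu^{2\alpha-1}\mathcal R(\mu,\epsilon)\,d\mu\ \longrightarrow\ \gamma_\beta\int_0^\infty\mu^{2\beta-1}\ell(R_\mu A^mw)\,d\mu.$$
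Expand in eigenfunctions and use (2.1). The exchange of sum and integral is justified because $u$, $Pu$ and $A^\alpha w$ lie in $L^2$. The limit equals $\ell(A^{\alpha-1}w)$, as claimed. $\Box$

Suppose (2.5) holds for all the pairs $(\alpha-i,P^iu)$, $0\le i<k$. Then (2.4) and telescoping give
$$\int_{\Omega_\epsilon}w\,\tilde A^\alpha u\,dx=(u,A^\alpha w)+\sum_{i=0}^{k-1}I_\epsilon(\alpha-i,P^iu)+o(1).\tag{2.6}$$

To reach every $\alpha<2$ we need $G$ up to an error close to $\mu^{-4}$. Lemma 2 b) yields at best $\mu^{-3}$, and the curvature of a $C^2$ boundary cannot be differentiated. We gain the missing order by averaging over the level surfaces of $\delta$.

**Proposition 2.** *Let $u\in C^2(\overline\Omega)$, $w\in X^{3+N/2}$ and $0<\theta<1$. Uniformly for $\mu\ge\mu_0$ and $0\le s\le s_0$,*
$$G(\mu,s)=\ell(w)\,\mu^{-2}(1+\mu s)e^{-\mu s}+O(\mu^{-3-\theta}).$$

*Proof.* Write $\ell=\ell(w)$ and $K=K_\mu u$, and let primes denote $d/ds$. Let $[h](s)=\int_\Gamma h\,j\,d\sigma$ be the integral of $h$ over $\{\delta=s\}$. For $v=u$ or $v=K$, put
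$$M_v=[vw],\qquad Q_v=[vw_s-wv_s].$$
Then $M_v\in C^1[0,s_0]$, $M_v(0)=0$ and $Q_v(0)=\ell$. Green's formula on $\Omega_s$ gives
$$Q_v(s)=\int_{\Omega_s}(v\,Aw-w\,Pv)\,dx.\tag{2.7}$$
Since $M_v'=[v_sw+vw_s+vw\,j_s/j]$, we have
$$M_v'+Q_v-\frac2sM_v=[vW],\qquad W:=2\Big(w_s-\frac ws\Big)+\frac{j_s}{j}w.\tag{2.8}$$
By Lemma 2 c), $W=O(s^\theta)$.

First take $v=u$. By (2.7) and Lemma 2 c), $Q_u=\ell+O(s^{1+\theta})$. Moreover, for some constant $c$,
$$M_u'-Q_u=\int_\Gamma w\,(2u_sj+uj_s)\,d\sigma=cs+O(s^{1+\theta}).$$
Indeed, $w=sw_s(y,0)+O(s^{1+\theta})$, and $2u_sj+uj_s$ is Lipschitz in $s$, uniformly in $y$. Therefore
$$M_u'=\ell+cs+O(s^{1+\theta}),\qquad M_u=\ell s+\tfrac12cs^2+O(s^{2+\theta}).$$
Both $\ell$ and $c$ cancel in (2.8), and we obtain $[uW]=O(s^{1+\theta})$.

Now take $v=K$. By Lemma 2 b),
$$[KW]=e^{-\mu s}[uW]+O(\mu^{-1}s^\theta e^{-\mu s/2})=O(\mu^{-1-\theta}).$$
We have $M_K=-G'$. Since $\int_\Omega\delta^\theta e^{-\mu d/2}dx=O(\mu^{-1-\theta})$, (2.7) gives $Q_K=\mu^2G+O(\mu^{-1-\theta})$. So (2.8) becomes
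$$-G''+\frac2sG'+\mu^2G=O(\mu^{-1-\theta}),\qquad0<s<s_0.$$

The function $G_0=\ell\mu^{-2}(1+\mu s)e^{-\mu s}$ solves the homogeneous equation. Let $D=G-G_0$. Then $D(0)=O(\mu^{-3-\theta})$ because $Q_K(0)=\ell$, and $D(s_0)$ is exponentially small. At an interior maximum of $D$ we have $D'=0$ and $D''\le0$, so $\mu^2D\le C\mu^{-1-\theta}$ there. The same argument applies to $-D$. Hence $|D|\le C\mu^{-3-\theta}$ on $[0,s_0]$. $\Box$

We can now prove iii). For $\alpha=1$ it is Green's formula.

For $\alpha<1$, Proposition 2 gives (2.5) with an empty sum and $L=2$. Then (2.6) gives (1.4). It also gives (1.3), since $|w\tilde A^\alpha u|\le C\delta^{1-2\alpha}$ is integrable.

For $1<\alpha<2$, choose $\theta$ with $3+\theta>2\alpha$. Then (2.5) holds with $q_2(t)=\ell(w)(1+t)$ and $q_3=0$. Thus
$$I_\epsilon(\alpha,u)=\gamma_\alpha\,\ell(w)\,\frac{\Gamma(2\alpha)}{2\alpha-2}\,\epsilon^{2-2\alpha}=b_\alpha\epsilon^{2-2\alpha}\int_\Gamma u\,\partial_\eta w\,d\sigma.$$
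By the previous case, $I_\epsilon(\alpha-1,Pu)=0$. So (2.6) is (1.4). $\Box$

### 2.3 Proof of Theorem 2

For integer $\alpha$ the integrand in (1.5) is bounded, and $F_r^\alpha$ is the ordinary integral. In Steps 1 and 2 we assume that $\alpha$ is not an integer.

**Step 1: expansion of $G$.** In the coordinates $(y,s)$,
$$j^{1/2}Pj^{-1/2}=-\partial_s^2+V(s),\qquad V(s)\sim\sum_{l\ge0}s^lV_l,\qquad V_1=\mathcal L,\tag{2.9}$$
where $V(s)$ is a smooth family of symmetric second order operators on $L^2(\Gamma,d\sigma)$. This is checked in the appendix.

Let $v_0=u|_\Gamma$. For $i\ge1$, let $v_i(y,t)$ be the unique polynomial in $t$, with coefficients in $C^\infty(\Gamma)$, such that
$$\partial_t^2v_i-2\partial_tv_i=\sum_{l=0}^{i-2}t^lV_lv_{i-2-l},\qquad v_i(y,0)=0.$$
In particular,
$$v_1=0,\qquad v_2=-\tfrac12t\,V_0v_0,\qquad v_3=-\tfrac14(t^2+t)\,\mathcal Lv_0.$$
Take a smooth $\chi(s)$ equal to $1$ on $[0,s_0]$ and supported in $[0,2s_0)$. For an integer $L\ge2$, the function
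$$\chi(s)\,j^{-1/2}e^{-\mu s}\sum_{i<L}\mu^{-i}v_i(y,\mu s)$$
equals $u$ on $\Gamma$. By the recursion, its image under $\mu^2+P$ is $O(\mu^{2-L}e^{-\mu d/2})$. By Lemma 2 a), it differs from $K_\mu u$ by $O(\mu^{-L}e^{-\mu d/2})$.

Elliptic regularity gives $w\in C^\infty(\overline\Omega)$. Let $\sum_{l\ge1}w_l(y)s^l$ be the Taylor series of $j^{1/2}w$, so that $w_1=-\partial_\eta w$. Multiplying the two expansions gives, for $s\le s_0$ and $\mu\geq\mu_0$,
$$j\,wK_\mu u=e^{-\mu s}\sum_{2\le n<L}\mu^{1-n}\Pi_n(y,\mu s)+O(\mu^{1-L}e^{-\mu s/2}),\qquad\Pi_n=\sum_{i+l=n-1}t^lw_lv_i.\tag{2.10}$$
Take $L=\max(2,\lfloor2\alpha\rfloor+1)$ and integrate over $\Gamma\times(\epsilon,s_0)$. The region $\delta>s_0$ contributes an exponentially small amount. We obtain (2.5), with
$$q_n(t)e^{-t}=\int_t^\infty e^{-\tau}\int_\Gamma\Pi_n(y,\tau)\,d\sigma\,d\tau.\tag{2.11}$$

The same applies to each $P^iu$, so (2.6) holds. This proves (1.5) for $r=\delta$. If $2\alpha$ is not an integer, or if $\alpha=1/2$, the sums $I_\epsilon$ contain no constant term. For $\alpha=3/2$ we use Theorem 1. This proves the first statement of A).

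**Step 2: change of defining function.** Multiply (2.10) by $\gamma_\alpha\mu^{2\alpha-1}$ and integrate over $\mu>0$. The remainder contributes a function in $L^1(\Gamma\times(0,s_0))$. Indeed, its $L^1$ norm is $O(\mu^{-L})$ for $\mu\geq\mu_0$, and the range $\mu<\mu_0$ gives a bounded function. Thus, modulo $L^1$,
$$j\,wB_\alpha u=\gamma_\alpha\sum_{2\le n\le2\alpha}s^{n-1-2\alpha}\int_0^\infty t^{2\alpha-n}\Pi_n(y,t)e^{-t}dt.\tag{2.12}$$
By (2.4), there are smooth functions $\Phi_n$ such that, modulo $L^1$,
$$j\,w\tilde A^\alpha u=\sum_{2\le n\le2\alpha}\Phi_n(y)s^{n-1-2\alpha}.$$

For small $\epsilon$, the implicit function theorem gives $\{r\le\epsilon\}=\{s\le\epsilon\tau(y,\epsilon)\}$, with $\tau$ smooth and positive up to $\epsilon=0$. Hence
$$\Big(\int_{\{r>\epsilon\}}-\int_{\Omega_\epsilon}\Big)w\tilde A^\alpha u\,dx=\sum_{2\le n\le2\alpha}\epsilon^{n-2\alpha}\int_\Gamma\Phi_n\int_{\tau(y,\epsilon)}^1t^{n-1-2\alpha}dt\,d\sigma+o(1).$$
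Taylor expansion of the inner integrals in $\epsilon$ proves (1.5). There is no constant term on the right if $2\alpha$ is not an integer or if $\alpha=1/2$. This completes A). For the remaining $\alpha$ we get
$$F_r^\alpha(u,w)-F_\delta^\alpha(u,w)=\sum_{2\le n\le2\alpha}\int_\Gamma\tau_n\Phi_n\,d\sigma,\tag{2.13}$$
with $\tau_n\in C^\infty(\Gamma)$ independent of $u$ and $w$.

**Step 3: proof of B).** By (2.9), the coefficients of $s^0$ and $s^2$ in $j^{1/2}Aw$ are $-2w_2$ and $-12w_4+V_0w_2+\mathcal Lw_1$. The first vanishes because $Aw=0$ on $\Gamma$. So $w_2=0$ for every $w\in X^\infty$. Applied to $Aw$, this shows that the second coefficient vanishes too, so $w_4=\mathcal Lw_1/12$. Therefore
$$\Pi_2=t\,v_0w_1,\qquad\Pi_3=0,\qquad\Pi_5=\tfrac1{12}t^4\,v_0\mathcal Lw_1-\tfrac14(t^3+t^2)\,w_1\mathcal Lv_0.$$
Since $\mathcal L$ is symmetric, (2.11) gives
$$q_3=0,\qquad q_5(t)=\frac{t^4+t^3}{12}\int_\Gamma w_1\mathcal Lv_0\,d\sigma.$$
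As $q_3=0$ for every $u$, only $I_\epsilon(5/2,u)$ contributes a constant term to the sum in (2.6). That term is
$$\frac2\pi\int_0^\infty q_5(t)e^{-t}\frac{dt}t=\frac4{3\pi}\int_\Gamma w_1\mathcal Lv_0\,d\sigma.$$
This is B).

**Step 4: proof of C).** We use the following fact. If $a\in C^\infty(\Gamma)$ and $\int_\Gamma a\,\partial_\eta w\,d\sigma=0$ for all $w\in X^\infty$, then $a=0$. Indeed, by Green's formula the harmonic extension of $a$ is then orthogonal to every $\varphi_n$.

Let $\alpha=5/2$, and suppose that $F_r^{5/2}(u,w)=(u,A^{5/2}w)$ for all $u,w$. By B) and (2.13),
$$\int_\Gamma\Big(\frac4{3\pi}w_1\mathcal Lv_0+\sum_{n=2}^5\tau_n\Phi_n\Big)d\sigma=0.\tag{2.14}$$
From (2.4) and (2.12),
$$\Phi_2=\frac{48}\pi v_0w_1,\qquad\Phi_3=0,\qquad\Phi_5=\frac4\pi\big(v_0\mathcal Lw_1-w_1\mathcal Lv_0\big).$$
When $v_0=0$, we also have $\Phi_4=-\frac4\pi w_1\,Pu|_\Gamma$.

Take $u=d^2$, for which $v_0=0$ and $Pu|_\Gamma=-2$. Then (2.14) and the fact above give $\tau_4=0$. Applying them again with general $u$ gives the operator identity
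$$\mathcal L+36\tau_2+3[\mathcal L,\tau_5]=0.$$
The commutator has order at most one, so $\mathcal L$ has order at most one. This means $S\equiv0$. But $S$ is positive definite at a point of $\Gamma$ farthest from the origin, a contradiction.

So C) holds for $\alpha_0=5/2$. It holds for $\alpha_0=1$ with $u=1$ and $w=\varphi_1$. Any other $\alpha\in\mathcal E$ has the form $\alpha_0+m$ with $m$ a positive integer. If $(u,w)$ is a counterexample for $\alpha_0$, then $(A^{-m}u,w)$ is one for $\alpha$. Indeed, $A^{-m}u\in C^\infty(\overline\Omega)$, Lemma 1 gives $\tilde A^\alpha A^{-m}u=\tilde A^{\alpha_0}u$, and $(A^{-m}u,A^\alpha w)=(u,A^{\alpha_0}w)$. $\Box$

### 2.4 Well-posedness for $0<\alpha<2$, $\alpha\ne1$

Let $u\in C^2([0,T];C^4(\overline\Omega))$ and $u_n=(u,\varphi_n)$. By Theorem 1 and Green's formula, the finite part of
$$\int_{\Omega_\epsilon}\varphi_n\,(u_{tt}+\Delta^2u+\rho\tilde A^\alpha u_t)\,dx$$
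is
$$u_n''+\rho\omega_n^\alpha u_n'+\omega_n^2u_n-\int_\Gamma(\Delta u-\omega_nu)\,\partial_\eta\varphi_n\,d\sigma.$$
No boundary value of $u_t$ appears, in contrast with the case $\alpha=1$. We therefore call $u=\sum u_n(t)\varphi_n$ a *weak solution* of (1.1) if each $u_n\in H^2(0,T)$ takes the prescribed initial values and
$$u_n''+\rho\omega_n^\alpha u_n'+\omega_n^2u_n=F_n:=\int_{\Gamma_1}(g-\omega_nf)\,\partial_\eta\varphi_n\,d\sigma.\tag{2.15}$$

*Proof of Corollary 1.* Each $u_n$ is uniquely determined. Multiplying (2.15) by $2u_n'$ gives
$$\frac d{dt}\big(|u_n'|^2+\omega_n^2|u_n|^2\big)=2F_nu_n'-2\rho\omega_n^\alpha|u_n'|^2\le\frac{|F_n|^2}{2\rho\,\omega_n^\alpha}.$$
So the series for $(u,u_t)$ converges in $C([0,T];X^p\times X^{p-2})$, provided
$$\sum_n\omega_n^{p-2-\alpha}\|F_n\|^2_{L^2(0,T)}<\infty.$$
By interpolation, $X^q\subset H^q(\Omega)$ for $0\le q\le2$. Hence $\partial_\eta:X^q\to L^2(\Gamma)$ is bounded for every $q>3/2$. By duality,
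$$\sum_n\omega_n^{-q}\Big|\int_\Gamma h\,\partial_\eta\varphi_n\,d\sigma\Big|^2\le C\|h\|_{L^2(\Gamma)}^2.$$
Apply this to $f$ with $q=\alpha-p$, and to $g$ with $q=2+\alpha-p$. $\Box$

## 3. Observability on smooth domains

In this section the hypotheses of Theorem 3 are in force, and functions may be complex.

### 3.1 Duality and spectrum

Let $w=\sum w_n(t)\varphi_n$ be a finite sum solving $w_{tt}+\rho A^\alpha w_t+A^2w=0$. Put
$$Y_0=\partial_\eta w|_{\Gamma_1},\qquad Y_1=\partial_\eta Aw|_{\Gamma_1}.$$
The observation $Y$ is the pair $(Y_0,Y_1)$ for part A, and either one of $Y_0,Y_1$ for part B. Let $\|Y\|_\tau$ be its norm in $L^2(\Gamma_1\times(0,\tau))$.

Multiply (2.15) by $w_n(T-t)$ and integrate. We find that $u(T)=u_t(T)=0$ if and only if, for all such $w$,
$$\int_{\Sigma_1}\big(g(t)Y_0(T-t)-f(t)Y_1(T-t)\big)\,d\sigma dt=-\langle u^1,w(T)\rangle-\langle u^0,w_t(T)+\rho A^\alpha w(T)\rangle.\tag{3.1}$$
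By the Hahn–Banach theorem, Theorem 3 follows from the estimate
$$\|w(T)\|_{X^4}+\|w_t(T)\|_{X^2}\le C\|Y\|_T.\tag{3.2}$$

The roots of $\lambda^2+\rho\omega_n^\alpha\lambda+\omega_n^2=0$ are
$$\lambda_{\pm n}=\tfrac12\Big(-\rho\omega_n^\alpha\pm\sqrt{\rho^2\omega_n^{2\alpha}-4\omega_n^2}\Big).$$
For $k\in\mathbb Z\setminus\{0\}$ put $\omega_k=\omega_{|k|}$ and $\varphi_k=\varphi_{|k|}$. For large $n$ there are two cases:

- If $\alpha<1$, then $\Re\lambda_{\pm n}=-\rho\omega_n^\alpha/2$ and $\lambda_{\pm n}\sim\pm i\omega_n$.
- If $\alpha>1$, the roots are real, with $\lambda_n\sim-\omega_n^{2-\alpha}/\rho$ and $\lambda_{-n}\sim-\rho\omega_n^\alpha$.

Hence, with $\beta=\min(\alpha,2-\alpha)>1/2$,
$$\Re\lambda_k\le-c\,\omega_k^\beta,\qquad|\lambda_k|\le C\omega_k^2.\tag{3.3}$$

**Lemma 4.** *Let $Z=|\lambda_k|$ be large, and let $\mathcal O=\{|\lambda-\lambda_k|\le Z/4\}$. There are functions $a,e_0,e_1$, holomorphic on $\mathcal O$, with $\Re a>0$ and $|e_0|,|e_1|\le2$, such that for every $\lambda_l\in\mathcal O$:*

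- *if $lk>0$, then $a(\lambda_l)=\omega_l$ and $e_0(\lambda_l)+\omega_le_1(\lambda_l)=1$;*
- *if $lk<0$, then $e_0(\lambda_l)+\omega_le_1(\lambda_l)=0$.*

*If $\alpha<1$, either one of $e_0,e_1$ may be taken to be zero.*

*Proof.* We solve $\lambda^2+\rho\omega^\alpha\lambda+\omega^2=0$ for $\omega$. If $\alpha<1$, substitute $\omega=\mp i\lambda\zeta$, according to the sign of $k$. If $\alpha>1$, substitute $\omega=(-\rho\lambda)^{1/(2-\alpha)}\zeta$ for positive indices and $\omega=(-\lambda/\rho)^{1/\alpha}\zeta$ for negative ones. The equation becomes, respectively,
$$\zeta^2-1+\varepsilon\zeta^\alpha=0,\qquad\zeta^2-\zeta^\alpha+\varepsilon=0,\qquad1-\zeta^\alpha+\varepsilon\zeta^2=0.$$
In each case $\varepsilon(\lambda)$ is holomorphic on $\mathcal O$ and tends to $0$ uniformly as $Z\to\infty$.

The implicit function theorem gives a unique solution $\zeta$ near $1$, and it is holomorphic. The resulting function $\omega(\lambda)$ has positive real part, since $|\arg(\lambda/\lambda_k)|<\pi/8$ on $\mathcal O$. By the asymptotics above and uniqueness, it maps $\lambda_l\in\mathcal O$ to $\omega_l$ for indices $l$ of the corresponding sign. Let $a$ be this function for the sign of $k$.

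If $\alpha<1$, no $\lambda_l$ with $lk<0$ lies in $\mathcal O$. Take $(e_0,e_1)=(1,0)$ or $(0,1/a)$.

If $\alpha>1$, let $b$ be the function for the other sign, and take $e_0=-b/(a-b)$, $e_1=1/(a-b)$. The bounds hold because $|a|$ and $|b|$ grow like different positive powers of $Z$. $\Box$

### 3.2 High frequency estimate

We use the boundary interpolation inequality of Lebeau and Robbiano [LR]. There are $C>0$ and $\theta\in(0,1)$ such that every $U\in C^\infty([0,3]\times\overline\Omega)$ with $U_{ss}+\Delta U=0$, and with $U=0$ on $(0,3)\times\Gamma$, satisfies
$$\|U\|_{L^2((1,2)\times\Omega)}\le C\|\partial_\eta U\|^\theta_{L^2((0,3)\times\Gamma_1)}\|U\|_{H^1((0,3)\times\Omega)}^{1-\theta}.\tag{3.4}$$

For a large number $Z_0$, consider finite sums
$$w=\sum_{|\lambda_l|>Z_0}c_le^{\lambda_lt}\varphi_l,\qquad\mathcal N(t):=\sum_l\omega_l^3|c_le^{\lambda_lt}|.\tag{3.5}$$
The function $\mathcal N$ is non-increasing. Since $\|\partial_\eta\varphi_l\|_{L^2(\Gamma)}\le C\omega_l$, we have
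$$\|Y(t)\|_{L^2(\Gamma_1)}+\|w(t)\|_{X^4}+\|w_t(t)\|_{X^2}\le C\mathcal N(t).\tag{3.6}$$

**Proposition 3.** *Let $\tau>0$. If $Z_0$ is large enough, every sum (3.5) satisfies $\mathcal N(\tau)\le C\|Y\|_{2\tau}$.*

*Proof.* We first show that each coefficient satisfies
$$|c_k|\le e^{C\sqrt{\omega_k}}\|Y\|_\tau+e^{-\sqrt{\omega_k}}\mathcal N(0).\tag{3.7}$$
Fix $k$, and put $Z=|\lambda_k|$ and $\nu=\sqrt{\omega_k}$. Let $D$ be the least integer with $2^{-\theta D}\le e^{-5\nu}$. By (3.3), $D=o(Z)$ and $Z\le CD^4$.

*Step 1: polynomial approximation.* Let $\xi=(\lambda-\lambda_k)/(Z-\lambda)$, and write $\xi_l=\xi(\lambda_l)$. For $\Re\lambda\le0$ we have $|\xi|\le2$ and $|\xi|\le|\lambda-\lambda_k|/Z$. Since $\lambda-\lambda_k=(Z-\lambda_k)\xi/(1+\xi)$, the disk $|\xi|\le1/9$ corresponds to a subset of $\mathcal O$.

For $j=0,1$ and $0\le s\le3$, the function $\Theta_{j,s}=e_j\exp(-s\sqrt a)$ is holomorphic in $\xi$ and bounded by $2$ on that disk. So its $n$th Taylor coefficient is at most $2\cdot9^n$ in modulus. Its Taylor polynomial $Q_{j,s}$ of degree $D-1$ therefore satisfies
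$$|Q_{j,s}-\Theta_{j,s}|\le4\cdot2^{-D}\ \text{ for }|\xi|\le\tfrac1{18},\qquad|Q_{j,s}|\le18^D\ \text{ for }|\xi|\le2.\tag{3.8}$$

*Step 2: localization near $\lambda_k$.* Put
$$\psi=1-\xi^2\ \text{ if }\alpha>1,\qquad\psi=\frac Z{Z+i\Im\lambda_k-\lambda}\ \text{ if }\alpha<1.$$
In the first case $\lambda_k=-Z$, and every $\xi_l$ lies in $(-1,1)$. In the second case $|\psi|^{-2}\ge1+|\lambda-i\Im\lambda_k|^2/Z^2$ for $\Re\lambda\le0$, and $\Re\lambda_k=o(Z)$. So in both cases, for large $Z_0$,
$$|\psi(\lambda_l)|\le1,\qquad|\psi(\lambda_l)|\le0.999\ \text{ if }|\xi_l|>\tfrac1{18},\qquad|\psi(\lambda_k)|=1-o(1).$$
Fix an integer $L$ with $18\cdot0.999^L\le1/2$, and let $m(\lambda)=\frac Z{Z-\lambda}\psi(\lambda)^{LD}$. Then, for large $Z_0$,
$$|m(\lambda_l)|\le1,\qquad18^D|m(\lambda_l)|\le2^{-D}\ \text{ if }|\xi_l|>\tfrac1{18},\qquad|m(\lambda_k)|\ge e^{-\nu}.\tag{3.9}$$

*Step 3: kernels in time.* For $\Re\lambda\le0$,
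$$\xi=-1+(Z-\lambda_k)\int_0^\infty e^{(\lambda-Z)t}dt.$$
Thus $\xi$ has the form $\int e^{\lambda t}dM(t)$ for a measure $M$ on $[0,\infty)$ with $\int e^{Zt/2}d|M|\le5$. This weighted norm is submultiplicative under convolution, and $\psi$ has such a representation with norm at most $26$. The factor $Z/(Z-\lambda)$ corresponds to convolution with $Ze^{-Zt}$. Hence, with an absolute constant $C_1$,
$$m(\lambda)Q_{j,s}(\xi)=\int_0^\infty h_{j,s}(t)e^{\lambda t}dt,\qquad|h_{j,s}(t)|\le C_1^D\,Ze^{-Zt/2}.\tag{3.10}$$
For part B we choose $e_j=0$ for the unobserved index $j$, so that $h_{j,s}=0$.

*Step 4: proof of (3.7).* Let $I=\{l:\ lk>0,\ |\xi_l|\le1/18\}$, and put
$$U(s,x)=\sum_{l\in I}c_l\,m(\lambda_l)\,e^{-s\sqrt{\omega_l}}\varphi_l(x).$$
Inequality (3.4) applies to $U$, and $\|U\|_{H^1}\le C\mathcal N(0)$. The $\varphi_l$, $l\in I$, are orthonormal and $k\in I$. So $\|U\|_{L^2((1,2)\times\Omega)}\ge e^{-3\nu}|c_k|$.

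By (3.10),
$$\sum_{j=0}^1\int_0^\infty h_{j,s}(t)Y_j(t)\,dt=\sum_lc_l\,m(\lambda_l)\big(Q_{0,s}(\xi_l)+\omega_lQ_{1,s}(\xi_l)\big)\partial_\eta\varphi_l.$$
Drop the terms with $|\xi_l|>1/18$, and replace $Q_{j,s}$ by $\Theta_{j,s}$ in the others. By (3.8) and (3.9), the error in $L^2(\Gamma_1)$ is at most $C2^{-D}\mathcal N(0)$. By Lemma 4, what remains is $\partial_\eta U(s,\cdot)$.

On the left, the integrals over $t>\tau$ are at most $CC_1^De^{-Z\tau/2}\mathcal N(0)$. This is at most $C2^{-D}\mathcal N(0)$ for large $Z_0$, because $D=o(Z)$. The integrals over $(0,\tau)$ are at most $CZ^{1/2}C_1^D\|Y\|_\tau$. Hence, for some constant $C_2$,
$$\|\partial_\eta U\|_{L^2((0,3)\times\Gamma_1)}\le C2^{-D}\big(C_2^D\|Y\|_\tau+\mathcal N(0)\big).$$
Now (3.4) gives
$$e^{-3\nu}|c_k|\le Ce^{-5\nu}\big(C_2^D\|Y\|_\tau+\mathcal N(0)\big),$$
which implies (3.7) for large $Z_0$.

*Step 5: summation.* By Weyl's law we may enlarge $Z_0$ so that $\sum_{|\lambda_k|>Z_0}\omega_k^3e^{-\sqrt{\omega_k}}\le1/2$. Let $0\le t'<t\le\tau$ and $\Lambda\ge1$. Apply (3.7) to $w(t+\cdot)$ for $\omega_k\le\Lambda$, and use (3.3) for the other modes. After absorbing $\frac12\mathcal N(t)$, we get
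$$\mathcal N(t)\le e^{C\sqrt\Lambda}\|Y\|_{2\tau}+2e^{-c\Lambda^\beta(t-t')}\mathcal N(t').$$
With $t=\tau/n$, $t'=\tau/(n+1)$ and $\Lambda=4^n$, this reads
$$\mathcal N\Big(\frac\tau n\Big)\le e^{C2^n}\|Y\|_{2\tau}+\varepsilon_n\,\mathcal N\Big(\frac\tau{n+1}\Big),\qquad\varepsilon_n=2\exp\Big(-\frac{c\tau4^{\beta n}}{n^2+n}\Big).$$
Since $4^\beta>2$, the series $\sum_n\varepsilon_1\cdots\varepsilon_{n-1}e^{C2^n}$ converges, and $\varepsilon_1\cdots\varepsilon_n\,\mathcal N(0)\to0$. Iterating from $n=1$ proves the proposition. $\Box$

### 3.3 Proof of Theorem 3

Take $Z_0$ from Proposition 3 with $\tau=T/4$, so large that every double root has modulus at most $Z_0$. Let $\Lambda_0$ be the finite set of roots with modulus at most $Z_0$. Split a finite sum $w$ as $w^\flat+w^\sharp$. Here $w^\sharp$ has the form (3.5), and $w^\flat$ collects the terms in $e^{zt}$ and $te^{zt}$ with $z\in\Lambda_0$. Denote their observations by $Y^\flat$ and $Y^\sharp$.

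Following [H], for $h>0$ put
$$\mathcal M_zy(t)=y(t)-\frac1h\int_0^he^{-zs}y(t+s)\,ds,\qquad\mathcal M=\prod_{z\in\Lambda_0}\mathcal M_z^2.$$
Then $\mathcal Mw^\flat=0$. Also, $\mathcal M$ multiplies $e^{\lambda_kt}$ by $\prod_z\phi(h(\lambda_k-z))^2$, where $\phi(\zeta)=1-(e^\zeta-1)/\zeta$.

These multipliers tend to $1$ as $|k|\to\infty$. For $h$ outside a countable set, none with $|\lambda_k|>Z_0$ is zero, so they are bounded away from zero. Choose such an $h$ with $2h\,\#\Lambda_0\le T/2$. Let $\mathcal N$ refer to $w^\sharp$. Proposition 3, applied to $\mathcal Mw$, gives
$$\mathcal N(T/4)\le C\|\mathcal MY\|_{T/2}\le C\|Y\|_T.$$
By (3.6), this bounds the contribution of $w^\sharp$ to the left side of (3.2). It also bounds $Y^\sharp$, and hence $Y^\flat$, in $L^2(\Gamma_1\times(T/4,T))$ by $C\|Y\|_T$.

The functions $w^\flat$ form a finite dimensional space. So it remains to show that $Y^\flat=0$ on $(T/4,T)$ implies $w^\flat=0$. Let $v$ be the coefficient of $e^{zt}$ or $te^{zt}$ in $w^\flat$. These functions of $t$ are linearly independent, so the observation of $v$ vanishes. Moreover, $v$ is a sum of eigenfunctions whose eigenvalues $\omega$ solve
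$$z^2+\rho z\omega^\alpha+\omega^2=0.$$

If $z$ is not real, then $\omega=|z|$ is unique. This is always the case in part B. If $z$ is real, Rolle's theorem allows at most two values of $\omega$. The two conditions $\partial_\eta v=\partial_\eta Av=0$ on $\Gamma_1$ then separate the two components.

Thus each component of $v$ is a Dirichlet eigenfunction whose normal derivative vanishes on $\Gamma_1$. It is zero by unique continuation. This proves (3.2), and the theorem. $\Box$

**Remark.** Let $\Omega$ be the unit ball of $\mathbb R^3$, and let $\Gamma_1=\Gamma\cap\{x_3>1/2\}$. The first normalized eigenfunction $\varphi$ with angular part $(x_1+ix_2)^n$ has eigenvalue $\omega=O(n^2)$. Its normal derivative is a multiple of $(x_1+ix_2)^n$ with norm $O(\omega)$ in $L^2(\Gamma)$, and so is $O(e^{-cn})$ in $L^2(\Gamma_1)$.

Let $\alpha\le1/2$ and let $n$ be large. The solution $w=e^{\lambda t}\varphi$ then has $\|Y\|_T=O(e^{-c'n})$, while $\|w(T)\|_{L^2}=e^{-\rho T\omega^\alpha/2}$. By (3.1), the conclusion of Theorem 3 would force $\|w(T)\|_{L^2}\le C\|Y\|_T$. So that conclusion fails for every $T$ if $\alpha<1/2$, and for small $T$ if $\alpha=1/2$.

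## 4. Appendix

**Proof of Lemma 1.** The case $\alpha=1$ is clear, and replacing $\phi$ by $P\phi$ passes from $\alpha$ to $\alpha+1$. So let $\alpha<1$.

Let $p_0(t,x-y)$ be the heat kernel of $\mathbb R^N$, and let $x$ range over a compact set on which $\delta>r>0$. By the maximum principle,
$$0\le p_0(t,x-y)-p(t,x,y)\le\sup_{0<\tau\le t,\ z\in\Gamma}p_0(\tau,x-z)\le Ct.$$
We have $\int|z|^2p_0(t,z)\,dz=2Nt$, so the mass of $p_0$ outside $|z|<r$ is $O(t)$. The linear term in the Taylor expansion of $u$ at $x$ integrates to zero against $p_0$ on each annulus $\epsilon<|x-y|<r$. Hence, uniformly in $x$ and in $\epsilon\in(0,r)$,
$$\Big|\int_{\Omega\cap\{|x-y|>\epsilon\}}(u(x)-u(y))\,p(t,x,y)\,dy\Big|+\Big(1-\int_\Omega p(t,x,y)\,dy\Big)\le C\min(t,1).$$
Fubini's theorem for fixed $\epsilon$, followed by dominated convergence, turns (1.2) into
$$\tilde A^\alpha u(x)=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\big(u-e^{-tA}u\big)(x)\,\frac{dt}{t^{1+\alpha}}.$$
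The same bound shows that this function is continuous in $\Omega$, and that we may pair it with $\phi$ under the integral sign. The self-adjointness of $e^{-tA}$ and the spectral theorem then give $(u,A^\alpha\phi)$. $\Box$

**Proof of (2.9).** In the coordinates $(y,s)$ we have $|\nabla v|^2=v_s^2+|(I-sS)^{-1}\nabla_\Gamma v|^2$. Therefore
$$Pv=-j^{-1}\partial_s(jv_s)-j^{-1}\operatorname{div}_\Gamma\big(j(I-sS)^{-2}\nabla_\Gamma v\big).$$
Put $\psi=\frac12\log j=-\frac12\sum_{l\ge1}s^l\operatorname{tr}S^l/l$. Conjugation by $j^{1/2}=e^\psi$ gives $-\partial_s^2+V(s)$, where for $a,b\in C^\infty(\Gamma)$
$$\int_\Gamma b\,V(s)a\,d\sigma=\int_\Gamma\Big\{(I-sS)^{-2}(\nabla_\Gamma a-a\nabla_\Gamma\psi)\cdot(\nabla_\Gamma b-b\nabla_\Gamma\psi)+(\psi_{ss}+\psi_s^2)ab\Big\}d\sigma.$$
This form is symmetric. The coefficient of $s$ in the integrand is
$$2S\nabla_\Gamma a\cdot\nabla_\Gamma b+\tfrac12\nabla_\Gamma H\cdot\nabla_\Gamma(ab)+\big(\tfrac12H\operatorname{tr}S^2-\operatorname{tr}S^3\big)ab.$$
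Integration by parts on $\Gamma$ gives $V_1=\mathcal L$. $\Box$
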